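# Uniqueness and Sharp Stability of Worst-case Distributions in Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Kleywegt proved strong duality for the worst-case expectation over a Wasserstein ball and constructed a worst-case distribution. We show that, for every order $p>1$ and every upper semi-continuous loss, this distribution is unique and stable when the dual multiplier exceeds the growth rate of the loss and the reference distribution has a bounded density with mild decay. In Euclidean space it depends on the reference distribution, the radius and the optimization error with Hölder exponent $1/(2p)$. On bounded domains the constant is independent of the loss, and the exponent is optimal. The result extends to $\ell_q$ norms and Riemannian manifolds. For $N$ samples from a bounded density on a compact subset of $\mathbb R^n$, the empirical worst-case distribution converges, uniformly in the radius, at the minimax rate $N^{-1/\max(n,4p)}$.

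*Key words:* distributionally robust optimization; Wasserstein distance; worst-case distribution; stability; minimax rate

## 1. Introduction

In distributionally robust optimization, a decision is evaluated by its largest expected loss $\mathbb E_\mu[\Psi]$ over all distributions $\mu$ within $p$-Wasserstein distance $\theta$ of a reference distribution $\nu$. The maximizing distribution is of interest in itself, since it is the stress scenario that the decision hedges against.

Theorem 1 of Gao and Kleywegt [11] has three parts.

1. The problem has a one-dimensional strong dual.
2. If a dual minimizer $\lambda^*$ exceeds the growth rate $\kappa$ of $\Psi$, a worst-case distribution is obtained by splitting each point of $\nu$ between two destinations.
3. A transport map suffices if $\Psi$ is concave, or if the inner minimizers are assumed unique.

The theorem does not say whether there are other worst-case distributions, or whether a small error in $\nu$, in $\theta$ or in the optimization can produce a very different one. We answer these questions with optimal exponents.

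**Duality and existence.** Blanchet and Murthy [3] and Zhang et al. [20] proved duality for general costs. Existence requires some compactness. It is treated, for spaces with compact closed balls, in the journal version of [11] and by Yue et al. [18]. Both also find a worst-case distribution with at most $N+1$ atoms when $\nu$ has $N$ atoms.

**Uniqueness and stability.** The closest results use regularity of the loss. Sinha et al. [17] take a smooth loss and a multiplier large enough to make the inner problem strongly concave. Blanchet et al. [4] obtain uniqueness and monotone dependence on the radius for smooth convex functions of a linear form and small radii. Bartl et al. [2] give expansions at radius zero for differentiable losses.

In optimal transport, stability of maps between prescribed marginals is studied in [8, 13, 15]. Carlier et al. prove a convexity estimate for $W_2^2(\cdot,\nu)$ [5] and stability of the image under a fixed optimal map [6]. For the Euclidean quadratic cost, our Proposition 3 is close to that literature, and we claim no priority for that case. In the robust problem, however, neither the target nor the map is fixed. The map depends on $\lambda^*$, which can change greatly under a small perturbation.

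**Example 1.** Let $\nu$ be uniform on $[0,1]$. Let $\Psi$ vanish on $(0,1)$ and take two nearly equal positive values at the endpoints. For a range of radii, the adversary sends all mass to the endpoints. A change of order $t^2$ in the radius can then move mass $t$ from one endpoint to the other (see Example 2). Our main theorem shows that no loss on a bounded Euclidean domain behaves worse.

### 1.1. Main Contributions

- **Stability for arbitrary losses.** Theorem 1 strengthens parts 2 and 3 above. The worst-case distribution is unique and is induced by a map. Every nearly optimal solution of a nearby problem is close to it, with an optimal exponent. No concavity, continuity or small radius is needed.
- **Uniqueness for data.** For almost every sample, the worst-case distribution is unique at all radii with $\lambda^*>\kappa$ simultaneously (Theorem 2).
- **Optimal estimation.** Theorem 3 determines the minimax rate for estimating the worst-case distribution. The critical dimension is $4p$, whereas it is $2p$ for the convergence of empirical measures.

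We leave the duality statement itself unchanged. Our stronger conclusions use $p>1$ and a condition on $\nu$, and Example 4 shows that they fail without such restrictions.

Section 2 gives the geometric preliminaries. Section 3 treats general and finite-supported reference distributions. Section 4 applies the results to estimation, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. Preliminaries

Throughout, $p\in(1,\infty)$. Let $(Y,d)$ be a geodesic metric space with compact closed balls, and let $\mathrm{vol}$ be a Borel measure that is finite on bounded sets. The sample space $\Xi$ is any nonempty closed subset of $Y$. Fix $o\in\Xi$, and write $|\xi|=d(\xi,o)$ and $B_R=\{\xi\in Y:|\xi|\le R\}$.

Let $\mathcal P_p(\Xi)$ be the set of distributions with finite $p$-th moment. For $\mu,\nu\in\mathcal P_p(\Xi)$,
$$W_p^p(\mu,\nu)=\min_\gamma\int d^p(\xi,\zeta)\,\gamma(d\xi,d\zeta),$$
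where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.

For $a\in(0,1)$, call $z$ an *$a$-point from $x$ to $y$* if $d(x,z)=a\,d(x,y)$ and $d(z,y)=(1-a)d(x,y)$. For compact $A$, let $A_{a,y}$ be the compact set of all $a$-points from points of $A$ to $y$.

**Assumption 1.** There are $n,b>0$ and $m\ge p$ such that:

(A1) $\mathrm{vol}(A_{a,y})\ge(1-a)^n\,\mathrm{vol}(A)$ for all compact $A$, all $y$ and all $a\in(0,1)$.

(A2) If $a\le1/2$, $z$ is an $a$-point from $x$ to $y$, and the mutual distances of $x,y,\xi$ are at most $R$, then
$$d^p(\xi,z)-d^p(y,z)\ge(1-a)^{p-1}\big[d^p(\xi,x)-d^p(y,x)\big]+ab\,R^{p-m}d^m(\xi,y).$$

Taking $y=o$ in (A1) gives
$$\mathrm{vol}(B_{tR})\le t^n\,\mathrm{vol}(B_R),\qquad t\ge1.\tag{1}$$

**Lemma 1.** Assumption 1 holds in the following spaces, with their usual volumes.

(a) $\mathbb R^n$ with the $\ell_q$ norm, $1<q<\infty$, with $m=\max(p,q,2)$.

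(b) Any connected Riemannian manifold without boundary that is compact, or complete with nonnegative sectional curvature, with $m=\max(p,2)$.

Condition (A2) remains true when $m$ is increased. We therefore assume $m\ne2p$ and set
$$k:=\max(2p,m).$$
Thus $k=2p$ for Euclidean space, for the manifolds in (b), and for $\ell_q$ with $q<2p$. For $q>2p$ we have $k=q$. For $q=2p$ any $k>2p$ is allowed.

The next lemma says that, outside a set of volume $O(a)$, a penalized minimization problem has a margin proportional to $a$.

**Lemma 2.** Let $F\subset B_R$ be nonempty and compact, and let $f:F\to\mathbb R$ be upper semi-continuous. For $a\in(0,1/2]$, let $E_a$ be the set of $z\in Y$ for which some $y\in F$ satisfies
$$d^p(\xi,z)-f(\xi)\ge d^p(y,z)-f(y)+ab(2R)^{p-m}d^m(\xi,y)\qquad\forall\xi\in F.\tag{2}$$
Then $E_a$ is closed, and $\mathrm{vol}(B_R\setminus E_a)\le C_n\,a\,\mathrm{vol}(B_R)$, where $C_n$ depends only on $n$.

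This is a contact-set estimate of Alexandrov–Bakelman–Pucci type (cf. Savin [16]). Its proof is a quantitative version of the argument by contraction along geodesics used by Gigli [12] and by Cavalletti and Huesmann [7].

## 3. Uniqueness and Stability via Duality

Assumption 1 is in force from now on. Let $\Psi:\Xi\to\mathbb R$ be upper semi-continuous. Every reference distribution $\nu$ is assumed to satisfy $\nu\in\mathcal P_p(\Xi)$ and $\Psi\in L^1(\nu)$, and every radius is positive. Following [11], set
$$\Phi(\lambda,\zeta):=\inf_{\xi\in\Xi}\{\lambda d^p(\xi,\zeta)-\Psi(\xi)\},$$
and let $S(\lambda,\zeta)$ be the set of minimizers. Define
$$\begin{aligned}
&\text{[Primal]}&v_P(\nu,\theta)&:=\sup\{\mathbb E_\mu[\Psi]:\mu\in\mathcal P_p(\Xi),\ W_p(\mu,\nu)\le\theta\},\\
&\text{[Dual]}&v_D(\nu,\theta)&:=\inf_{\lambda\ge0}\Big\{\lambda\theta^p-\int\Phi(\lambda,\zeta)\,\nu(d\zeta)\Big\},\\
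&\text{[Growth Rate]}&\kappa&:=\inf\Big\{\lambda\ge0:\sup_{\xi\in\Xi}\big(\Psi(\xi)-\lambda|\xi|^p\big)<\infty\Big\}.
\end{aligned}$$
We assume $\kappa<\infty$. If $\Xi$ is bounded, then $\kappa=0$. We call $\theta$ *regular* for $\nu$ if the dual has a minimizer $\lambda^*>\kappa$. This is the hypothesis of Theorem 1(ii) in [11].

**Proposition 1 (Strong duality [3, 11, 20]).** We have $v_P=v_D<\infty$, and the dual infimum is attained.

We use two consequences. Let $\lambda^*$ be a dual minimizer. Integrating $\Psi(\xi)\le\lambda^*d^p(\xi,\zeta)-\Phi(\lambda^*,\zeta)$ against an optimal coupling $\gamma$ of $\mu$ and $\nu$ gives
$$\mathbb E_\mu[\Psi]\le v_P(\nu,\theta)+\lambda^*\big(W_p^p(\mu,\nu)-\theta^p\big)\qquad\forall\mu\in\mathcal P_p(\Xi).\tag{3}$$
If $\mu$ is a worst-case distribution, equality must hold. Hence
$$\xi\in S(\lambda^*,\zeta)\quad\gamma\text{-a.e.},\qquad\lambda^*\big(W_p^p(\mu,\nu)-\theta^p\big)=0.\tag{4}$$

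For $\lambda>\kappa$, define the normalized gap
$$G_\lambda(\xi,\zeta):=d^p(\xi,\zeta)-\frac{\Psi(\xi)+\Phi(\lambda,\zeta)}{\lambda}\ \ge0.$$

**Lemma 3.**

(i) For each $\lambda_0>\kappa$ there are $K\ge1$ and $b_0>0$ with the following property. For all $\lambda\ge\lambda_0$ and $\zeta\in Y$, the set $S(\lambda,\zeta)$ is nonempty, and
$$G_\lambda(\xi,\zeta)\ge b_0|\xi|^p\quad\text{whenever }|\xi|>K\max(1,|\zeta|).$$
If $\Xi$ is bounded, $K=\max(1,\operatorname{diam}\Xi)$ and $b_0=1$ serve for all $\Psi$ and all $\lambda>0$.

(ii) On $(\kappa,\infty)\times Y$, the function $\Phi$ is locally Lipschitz, and $S$ is locally bounded with closed graph.

(iii) Let $\lambda_1>\kappa$, $\lambda_1>\lambda_2\ge0$ and $\xi_i\in S(\lambda_i,\zeta)$. Then
$$0\le G_{\lambda_1}(\xi_2,\zeta)\le d^p(\xi_2,\zeta)-d^p(\xi_1,\zeta).$$

(iv) For each $\lambda>\kappa$ there is a Borel map $T_\lambda$ with $S(\lambda,\zeta)=\{T_\lambda(\zeta)\}$ for vol-almost every $\zeta$.

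### 3.1. General Reference Distribution

In this subsection $\nu$ has a density $\rho$ with respect to vol. For $\lambda>\kappa$, put
$$\mu_\lambda:=(T_\lambda)_\#\nu,\qquad c(\lambda):=\int d^p(T_\lambda(\zeta),\zeta)\,\nu(d\zeta).$$

**Proposition 2.** The function $c$ is continuous and non-increasing, and $c(\lambda)=W_p^p(\mu_\lambda,\nu)$. A number $\lambda>\kappa$ is a dual minimizer if and only if $c(\lambda)=\theta^p$. For every $\mu\in\mathcal P_p(\Xi)$ and every optimal coupling $\gamma$ of $\mu$ and $\nu$,
$$\int G_\lambda\,d\gamma=g_\lambda(\mu):=W_p^p(\mu,\nu)-c(\lambda)+\frac{\mathbb E_{\mu_\lambda}[\Psi]-\mathbb E_\mu[\Psi]}{\lambda}.\tag{5}$$

*Proof.* Lemma 3(i) gives $|T_\lambda(\zeta)|\le K\max(1,|\zeta|)$. Together with $\kappa<\infty$ and the choice $\xi=o$ in the infimum, this gives $|\Phi(\lambda,\zeta)|\le C(1+|\zeta|^p)$. So $c(\lambda)$ and $\mathbb E_{\mu_\lambda}[\Psi]$ are finite.

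Integrating $G_\lambda(\xi,\zeta)-G_\lambda(T_\lambda(\zeta),\zeta)$ gives (5). Taking $\mu=\mu_\lambda$ gives $W_p^p(\mu_\lambda,\nu)\ge c(\lambda)$, and the reverse inequality holds by definition of $W_p$.

Monotonicity follows from Lemma 3(iii). If $\lambda_i\to\lambda>\kappa$, then $T_{\lambda_i}\to T_\lambda$ almost everywhere by Lemma 3(ii) and (iv). Dominated convergence gives continuity of $c$.

Finally, $c(\lambda)$ is a supergradient at $\lambda$ of the concave function $\int\Phi(\cdot,\zeta)\,\nu(d\zeta)$. Since $c$ is continuous, it is the derivative of this function on $(\kappa,\infty)$. This identifies the dual minimizers. $\square$

Let $Y_0=B_1$ and $Y_j=B_{2^j}\setminus B_{2^{j-1}}$ for $j\ge1$. Let $M_j$ be the essential supremum of $\rho$ on $Y_j$, taken to be zero if $Y_j$ is null. Define
$$\Lambda:=\sum_{j\ge0}M_j\,2^{jp}\,\mathrm{vol}(B_{2^j}).$$
This is finite for every bounded density with bounded support. In $\mathbb R^n$ it is finite if $\rho(\zeta)\le C(1+|\zeta|)^{-s}$ for some $s>n+p$, and in particular for Gaussian densities.

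**Proposition 3 (Growth of the gap).** Suppose $\Lambda<\infty$ and $\lambda\ge\lambda_0>\kappa$. Let $\gamma$ be any distribution on $\Xi\times\Xi$ with second marginal $\nu$, and let $e=\int G_\lambda\,d\gamma$. Then
$$\int d^p(\xi,T_\lambda(\zeta))\,d\gamma\le C\,(e^{p/k}+e),$$
where $C$ depends only on $p,n,m,b,\Lambda,K,b_0$.

*Proof.* Assume $e<\infty$. Fix $j$ with $M_j>0$ and set $R=K2^j$. Let $\gamma_j$ be the restriction of $\gamma$ to $\{\zeta\in Y_j,\ |\xi|\le R\}$, and put
$$e_j=\int G_\lambda\,d\gamma_j,\qquad w_j=M_jR^p\,\mathrm{vol}(B_R).$$

Apply Lemma 2 with $F=\Xi\cap B_R$ and $f=\Psi/\lambda$. For $\zeta\in Y_j$, all minimizers lie in $F$. Hence
$$G_\lambda(\xi,\zeta)\ge ab(2R)^{p-m}d^m(\xi,T_\lambda(\zeta))\qquad\text{for }\zeta\in E_a\cap Y_j,\ \xi\in F.\tag{6}$$
Split according to whether $\zeta\in E_a$, and use Markov's inequality on $E_a$. For $r>0$ this gives
$$R^p\,\gamma_j\{d(\xi,T_\lambda(\zeta))>rR\}\le C\Big(a\,w_j+\frac{e_j}{a\,r^m}\Big).$$
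The left side is at most $w_j$, so the bound also holds for $a>1/2$. Optimizing over $a>0$ shows that the left side is at most
$$C\min\{w_j,\ (w_je_j)^{1/2}r^{-m/2}\}.$$

Integrate against $p\,r^{p-1}dr$ over $(0,2]$. If $m<2p$, the second term in the minimum is integrable, and we get $C(w_je_j)^{1/2}$. If $m>2p$, splitting at $r=(e_j/w_j)^{1/m}$ gives $Cw_j^{1-p/m}e_j^{p/m}$. In both cases,
$$\int d^p(\xi,T_\lambda(\zeta))\,d\gamma_j\le C\,w_j^{1-p/k}e_j^{p/k}.$$
By (1), $\sum_jw_j\le K^{n+p}\Lambda$. Hölder's inequality therefore bounds the sum over $j$ by $Ce^{p/k}$.

On the remaining set we have $\zeta\in Y_j$ and $|\xi|>K2^j$ for some $j$. There, by Lemma 3(i),
$$d^p(\xi,T_\lambda(\zeta))\le2^p|\xi|^p\le2^pG_\lambda(\xi,\zeta)/b_0.$$
This set contributes at most $Ce$. $\square$

**Theorem 1 (Uniqueness and stability of the worst-case distribution).** Let $\nu$ have a density, and suppose the dual for $(\nu,\theta)$ has a minimizer $\lambda^*>\kappa$.

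(i) The only worst-case distribution is $\mu^*=(T_{\lambda^*})_\#\nu$.

(ii) Suppose $\Lambda<\infty$. Let $\nu'$ be any reference distribution, possibly discrete, and let $\theta'>0$ and $\varepsilon\ge0$. Let $\mu'$ satisfy
$$W_p(\mu',\nu')\le\theta',\qquad\mathbb E_{\mu'}[\Psi]\ge v_P(\nu',\theta')-\varepsilon.$$
Put $\delta=W_p(\nu,\nu')+|\theta-\theta'|$ and $\sigma=(\theta+\delta)^{p-1}\delta+\varepsilon/\lambda^*$. Then
$$W_p(\mu',\mu^*)\le C\,(\sigma^{1/k}+\sigma^{1/p}).\tag{7}$$
For given $\Psi$, $\nu$ and $\lambda_0>\kappa$, one constant $C$ serves for all $\nu',\theta',\varepsilon,\mu'$ and all radii $\theta$ with $\lambda^*\ge\lambda_0$.

(iii) If in addition $\Xi$ is bounded, then $W_p(\mu',\mu^*)\le C\sigma^{1/k}$, where $C$ depends only on $p,n,m,b,\Lambda$ and $\operatorname{diam}\Xi$.

**Remark 1 (A bound that ignores the loss).** On a bounded Euclidean domain, (iii) gives
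$$W_p(\mu',\mu^*)\le C\big(W_p(\nu,\nu')+|\theta-\theta'|\big)^{1/(2p)}\tag{8}$$
for every worst-case distribution $\mu'$ of $(\nu',\theta')$. Neither $\Psi$ nor $\lambda^*$ enters the constant.

**Remark 2 (Perturbing the loss).** If $\sup|\Psi-\Psi'|\le\varepsilon/2$, a worst-case distribution for $\Psi'$ is $\varepsilon$-optimal for $\Psi$. So (7) also covers perturbations of the loss.

**Remark 3.** In Euclidean space, part (i) also follows from the classical differentiability argument of optimal transport [10]. The main content of the theorem is (ii) and (iii).

*Proof of Theorem 1.* (i) By Proposition 2, $c(\lambda^*)=\theta^p$. So $\mu^*$ is feasible, and its value is
$$\lambda^*c(\lambda^*)-\int\Phi(\lambda^*,\zeta)\,\nu(d\zeta)=v_D.$$
Uniqueness follows from (4) and Lemma 3(iv).

(ii) Let $\lambda'\ge0$ be a dual minimizer for $(\nu',\theta')$. We do not estimate $\lambda'-\lambda^*$. Instead we show that both $\mu^*$ and $\mu'$ have a small gap at the larger multiplier
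$$\bar\lambda:=\max(\lambda^*,\lambda').$$

Write $\bar\mu=\mu_{\bar\lambda}$ and $\bar\theta=c(\bar\lambda)^{1/p}\le\theta$. Let $v^*,v',\bar v$ be the expected losses under $\mu^*,\mu',\bar\mu$. Put
$$s=(\theta+\delta)^p-(\theta-\delta)_+^p\le2p(\theta+\delta)^{p-1}\delta.$$
Each of the numbers $(\theta+\delta)^p-\theta'^p$, $(\theta+\delta)^p-\theta^p$ and $(\bar\theta+\delta)^p-\bar\theta^p$ lies in $[0,s]$. By the triangle inequality,
$$W_p(\bar\mu,\nu')\le\bar\theta+\delta,\qquad W_p(\mu',\nu)\le\theta+\delta.$$

Inequality (3) for $(\nu',\theta')$ gives
$$\bar v-v'\le\varepsilon+\lambda'\big[(\bar\theta+\delta)^p-\theta'^p\big].$$
If $\lambda'<\bar\lambda$, then $\bar\theta=\theta$ and the bracket is nonnegative. In every case, therefore,
$$\frac{\bar v-v'}{\bar\lambda}\le\frac{\varepsilon}{\lambda^*}+(\bar\theta+\delta)^p-\theta'^p.\tag{9}$$
Substituting into (5), we obtain
$$g_{\bar\lambda}(\mu')\le(\theta+\delta)^p-\bar\theta^p+\frac{\bar v-v'}{\bar\lambda}\le2s+\frac{\varepsilon}{\lambda^*}.$$

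Inequality (3) for $(\nu,\theta)$ gives $v'-v^*\le\lambda^*s\le\bar\lambda s$. Together with (9), this yields
$$g_{\bar\lambda}(\mu^*)=\theta^p-\bar\theta^p+\frac{\bar v-v'}{\bar\lambda}+\frac{v'-v^*}{\bar\lambda}\le3s+\frac{\varepsilon}{\lambda^*}.$$

Both gaps are at most $6p\sigma$. Apply Proposition 3 at $\bar\lambda\ge\lambda_0$ to optimal couplings of $\mu'$ and of $\mu^*$ with $\nu$. It bounds both $W_p^p(\mu',\bar\mu)$ and $W_p^p(\mu^*,\bar\mu)$ by $C(\sigma^{p/k}+\sigma)$. The triangle inequality gives (7).

(iii) Use the values of $K$ and $b_0$ for bounded $\Xi$ in Lemma 3(i). If $\sigma\le1$, then $\sigma^{1/p}\le\sigma^{1/k}$. If $\sigma>1$, use $W_p\le\operatorname{diam}\Xi$. $\square$

We now show that the exponents are optimal. The examples on $[0,1]$ extend to $[0,1]^n$ with any $\ell_q$ norm: let the loss and the densities depend only on the first coordinate, so that minimizers leave the other coordinates unchanged.

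**Example 2 (Revisiting Example 1).** Let $\varphi(t)=(\frac12+t)^p-(\frac12-t)^p$. This function is increasing, and $\varphi(t)\asymp t$ on $[0,\frac14]$. For small $\eta>0$, set
$$\Psi(0)=2,\qquad\Psi(1)=2+\varphi(\eta),\qquad\Psi=0\text{ on }(0,1).$$
For $t\in[\eta,\frac14]$ and $\lambda=\varphi(\eta)/\varphi(t)\le1$, we have $T_\lambda(\zeta)=\mathbb 1\{\zeta>\frac12-t\}$.

Under the uniform distribution $\nu_0$, the cost of this map is $c_0+\int_0^t\varphi$ for a constant $c_0>0$. The radii corresponding to $t=\eta$ and $t=2\eta$ differ by $O(\eta^2)$, while the worst-case distributions are at distance $\eta^{1/p}$.

Next let $\nu_1$ have density $1+\eta(\mathbb 1_{[0,1/8]}-\mathbb 1_{(1/8,1/4]})$. Then $W_p(\nu_0,\nu_1)\le\eta$. Under $\nu_1$, the cost of each of the maps above is lower by $\beta\eta$, where $\beta>0$ depends only on $p$.

Fix $\theta^p=c_0+\int_0^\eta\varphi$. The worst case for $\nu_0$ has $t=\eta$. The worst case for $\nu_1$ has $t=t_1$, where $\int_\eta^{t_1}\varphi=\beta\eta$. The two worst-case distributions therefore satisfy
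$$W_p^p(\mu_0^*,\mu_1^*)=t_1-\eta\asymp\eta^{1/2}.\tag{10}$$
So the exponent in the loss-independent bound (8) is optimal, both in $\theta$ and in $\nu$.

**Example 3 (Optimization error, with a fixed loss).** Let $\nu$ be uniform on $[0,1]$ and let $\Psi=\mathbb 1_{\{1/2\}}$. At the radius corresponding to $\lambda^*=4^p$, the worst case moves the interval $(\frac14,\frac34)$ to the point $\frac12$.

Let $\mu'$ move $(\frac14+t,\frac34+t')$ instead, with $t'$ chosen to keep the cost unchanged. Then $t'=t-O(t^2)$, so $\varepsilon=O(t^2)$. Since $\mu'[0,\frac14+t]=\frac14+t$ and $\mu^*[0,\frac12)=\frac14$,
$$W_p^p(\mu',\mu^*)\ge t\,(\tfrac14-t)^p.$$
The exponent of $\varepsilon$ in (7) thus cannot exceed $1/(2p)$.

Now take $\Xi=\mathbb R^n$, $n\ge2$, with the $\ell_q$ norm, and $\Psi(\xi)=\xi_1$. The worst case translates $\nu$ by $(\theta,0,\dots,0)$. Translation by $((\theta^q-t^q)^{1/q},t,0,\dots,0)$ loses $O(t^q)$ and is at distance at least $t$ from it. So the exponent cannot exceed $1/q$ either. Hence $1/k$ is optimal for every $\ell_q$ norm with $q\ne2p$ in dimension at least two.

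**Example 4 (The restrictions on $p$ and $\nu$).** Let $p=1$, $\Xi=\mathbb R$, $\Psi(\xi)=\min(\xi,2)$ and $\theta=\frac12$, with $\nu$ uniform on $[0,1]$. Then $\lambda^*=1>\kappa$. Every rightward displacement with mean $\theta$ that stays below $2$ is optimal.

Let $p>1$ and $\Psi(\xi)=|\xi_1|$ on the Euclidean plane, with $\nu$ carried by the line $\xi_1=0$. Both translations by $(\pm\theta,0)$ are optimal, even if $\nu$ has no atoms.

### 3.2. Finite-supported Reference Distribution

Let $\nu_N=\frac1N\sum_{i=1}^N\delta_{\zeta_i}$. Lemma 3(iv) gives unique minimizers almost surely for each fixed $\lambda$. That is not enough here, because $\lambda^*$ depends on the data and can sit at a tie for a whole interval of radii.

**Theorem 2 (Uniqueness at all regular radii).** Let $Y=\mathbb R^n$ with an $\ell_q$ norm, $1<q<\infty$. For Lebesgue-almost every $(\zeta_1,\dots,\zeta_N)\in\Xi^N$, the worst-case distribution is unique at every radius that is regular for $\nu_N$. It splits at most one data point, into two parts.

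*Proof.* Let $O=(\kappa,\infty)\times\mathbb R^n$. If $w=(\lambda,\zeta)\in O$ and $\xi\in S(w)$, then
$$g(\xi)=(g^0,g^1):=\big(\|\xi-\zeta\|_q^p,\ \lambda\nabla_\zeta\|\xi-\zeta\|_q^p\big)$$
is a supergradient of $\Phi$ at $w$, in the sense that
$$\Phi(w')\le\Phi(w)+\langle g(\xi),w'-w\rangle+o(\|w'-w\|_2).$$
By strict convexity, $g^1$ determines $\xi$. The dual norm of $g^1$ is
$$\|g^1\|_*=\lambda p\,(g^0)^{1-1/p}.\tag{11}$$
Let $Z\subset O$ be the set where $S$ has more than one point. It is $\sigma$-compact by Lemma 3(ii).

**Step 1.** *The set $Z$ is covered by the images of countably many Lipschitz maps $f:\mathbb R^n\to\mathbb R^{n+1}$.*

This is the standard argument for singular sets [1, 19]. For distinct $u_1,u_2\in\mathbb Q^{n+1}$ and $l\in\mathbb N$, consider the set of $w\in O$ such that
$$\Phi(w')\le\Phi(w)+\langle u_i,w'-w\rangle+\tfrac14\|u_1-u_2\|_2\|w'-w\|_2$$
for $i=1,2$ and all $w'\in O$ with $\|w'-w\|_2<1/l$. These sets cover $Z$.

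If $w,w'$ lie in the same set and $\|w'-w\|_2<1/l$, adding their inequalities gives
$$|\langle u_1-u_2,w'-w\rangle|\le\tfrac12\|u_1-u_2\|_2\|w'-w\|_2.$$
So each piece of diameter less than $1/l$ lies in a Lipschitz graph over $(u_1-u_2)^\perp$.

**Step 2.** *For almost every $\zeta$ and every $\lambda>\kappa$, the set $S(\lambda,\zeta)$ has at most two points. If it has two, their distances from $\zeta$ differ.*

Write each map from Step 1 as $f=(f^0,f^1)$ with $f^1:\mathbb R^n\to\mathbb R^n$. Consider the points $u\in f^{-1}(O)$ at which $f$ or $\Phi\circ f$ is not differentiable, or $Df^1$ is singular. By Rademacher's theorem and the area formula, their image under $f^1$ is null. Take $\zeta$ outside these countably many null sets.

Suppose $(\lambda,\zeta)\in Z$, and write it as $f(u)$. Every supergradient there satisfies
$$g^0Df^0(u)+g^1Df^1(u)=D(\Phi\circ f)(u).$$
Since $Df^1(u)$ is invertible, $g^1$ is an affine function of $g^0$. Distinct minimizers therefore have distinct values of $g^0$.

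The norm of an affine function is convex, while the right side of (11) is strictly concave in $g^0$. The two cannot agree at three points, so there are at most two minimizers.

**Step 3.** *Almost surely, no two data points have a tie at the same multiplier.*

For $\zeta$ as in Step 2, each $\lambda$ with $(\lambda,\zeta)\in Z$ is a kink of the concave function $\Phi(\cdot,\zeta)$. There are countably many kinks. For each of them, $\{\zeta':(\lambda,\zeta')\in Z\}$ is null by Lemma 3(iv).

The set of pairs $(\zeta,\zeta')$ that have a tie at a common $\lambda$ is $\sigma$-compact. By Fubini's theorem it is null.

**Step 4.** Take data for which Steps 2 and 3 hold, and let $\lambda^*>\kappa$ be a dual minimizer. All data points but at most one have a single minimizer. The exceptional point has two, at different distances.

By Lemma 3(ii), the one-sided derivatives of $\Phi(\cdot,\zeta_i)$ at $\lambda^*$ are the smallest and largest values of $d^p(\cdot,\zeta_i)$ on $S(\lambda^*,\zeta_i)$. Dual optimality thus places $\theta^p$ between the smallest and largest costs of couplings carried by minimizers. Exactly one such coupling has cost $\theta^p$. Its first marginal is feasible and has value $v_D$, and by (4) there is no other worst-case distribution. $\square$

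## 4. Application: Estimating the Worst-case Distribution

Let $\nu_N$ be the empirical distribution of $N$ independent samples from $\nu$. Inequality (8) already gives a rate of convergence. A direct use of the margin (6) gives the optimal one.

**Theorem 3.** Let $Y=\mathbb R^n$ with the $\ell_q$ norm, $1<q<2p$, and let $\Xi$ be compact. For a regular radius $\theta$, let $\mu_\theta^*$ be the worst-case distribution for $(\nu,\theta)$.

(i) Suppose $\nu$ has density at most $M$. There is a random variable $\Delta_N$ with
$$\mathbb E\Delta_N\le C\,(N^{-1/4}+N^{-p/n})$$
and the following property. Almost surely, $W_p^p(\hat\mu,\mu_\theta^*)\le\Delta_N$ for every $\theta$ that is regular for $\nu$ and every worst-case distribution $\hat\mu$ of $(\nu_N,\theta)$. The constant $C$ depends only on $n,p,q,M$ and $\operatorname{diam}\Xi$.

(ii) Let $\Xi=[0,1]^n$ and let $N$ be large. There are a loss $\Psi$, a radius $\theta$, and finitely many distributions $\nu$ with densities in $[\frac12,\frac32]$ for which $\theta$ is regular, such that every estimator $\tilde\mu$ based on $N$ samples satisfies
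$$\max_\nu\ \mathbb E\,W_p^p(\tilde\mu,\mu^*_\theta)\ge C^{-1}(N^{-1/4}+N^{-p/n}).$$
Here $C$ depends only on $n,p,q$, and the estimator may use $\Psi$ and $\theta$.

*Proof.* (i) Rescale so that $\operatorname{diam}\Xi\le1$, and put $\eta=N^{-1/2}$. We may assume that some radius is regular, so that $\bar c:=\sup c\in(0,1]$.

**Step 1. A grid of multipliers.** The function $c$ is continuous, and
$$c(\lambda)\le(\max\Psi-\mathbb E_\nu[\Psi])/\lambda\to0\quad\text{as }\lambda\to\infty.$$
Let $L\le\sqrt N$ be the largest integer with $L\eta<\bar c$. Choose $\lambda_1>\dots>\lambda_L$ with $c(\lambda_j)=j\eta$, and put $\lambda_0=\infty$ and $\lambda_{L+1}=0$.

Write $T_j=T_{\lambda_j}$, with $T_0$ the identity, and $D_j(\zeta)=d^p(T_j(\zeta),\zeta)$. For $1\le j\le L$, let $E_a^j$ be the sets of Lemma 2 for $R=1$, $F=\Xi$ and $f=\Psi/\lambda_j$. With empty maxima equal to zero, define
$$\begin{aligned}
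Z_1&=\max_{0\le j\le L}\Big|\int D_j\,d\nu_N-j\eta\Big|,\\
Z_2&=\max_{1\le j\le L}\sup_a|(\nu_N-\nu)(E_a^j)|,\\
Z_3&=\max_{0\le j\le L}W_p^p\big((T_j)_\#\nu_N,(T_j)_\#\nu\big).
\end{aligned}$$

**Step 2. Sampling errors.** The Dvoretzky–Kiefer–Wolfowitz inequality [14] says that the uniform deviation of an empirical distribution function exceeds $t$ with probability at most $2e^{-2Nt^2}$.

For each $u\in[0,1]$, the sets $\{D_j>u\}$ are nested in $j$ up to null sets, so the inequality applies to them. Integrating over $u$ gives $\mathbb EZ_1\le C\eta$. The sets $E_a^j$ are nested in $a$, so a union bound over $j$ gives $\mathbb EZ_2\le C\eta\log(1+N)$.

By Fournier and Guillin [9, Theorem 1], the empirical measure of any distribution on a set of diameter one in $\mathbb R^n$ has expected $W_p^p$ error at most $C(N^{-p/n}+\eta\log(1+N))$. Changing one sample changes this error by at most $1/N$. The bounded differences inequality and a union bound over $j$ give a bound of the same form for $\mathbb EZ_3$.

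**Step 3. Locating the empirical solution.** Almost surely, every sample has a unique minimizer at each of $\lambda_1,\dots,\lambda_L$. Fix a regular $\theta$ and a worst-case distribution $\hat\mu$. Let $\hat\gamma$ be an optimal coupling of $\hat\mu$ with $\nu_N$, and let $\hat\lambda$ be a dual minimizer for $(\nu_N,\theta)$. Choose $j$ with $\lambda_j>\hat\lambda\ge\lambda_{j+1}$. We claim that
$$j\eta-Z_1\le\theta^p\le(j+1)\eta+Z_1.\tag{12}$$

By (4) and Lemma 3(iii), the cost of $\hat\gamma$ is at least $\int D_j\,d\nu_N$. This gives the lower bound. If $j<L$, then $\hat\lambda>0$, so the cost equals $\theta^p$; it is also at most $\int D_{j+1}\,d\nu_N$. If $j=L$, then $\theta^p\le\bar c\le(L+1)\eta$. This proves (12).

**Step 4. Comparison.** Suppose $j\ge1$. Lemma 3(iii) and (12) give
$$\int G_{\lambda_j}\,d\hat\gamma\le\theta^p-\int D_j\,d\nu_N\le\eta+2Z_1.$$
Also $\nu_N(\Xi\setminus E_a^j)\le Ca+Z_2$. By (6) and Markov's inequality,
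$$\hat\gamma\{d(\xi,T_j(\zeta))>r\}\le Z_2+Ca+\frac{C(\eta+Z_1)}{a\,r^m}.$$
This holds trivially for $a>1/2$ as well. Optimize over $a$ and integrate over $r\in(0,1]$, using $m<2p$. We get
$$W_p^p\big(\hat\mu,(T_j)_\#\nu_N\big)\le Z_2+C(\eta+Z_1)^{1/2}.$$

Let $\lambda^*>0$ be a dual minimizer for $(\nu,\theta)$. Apply Proposition 3 at the larger of $\lambda_j$ and $\lambda^*$, to the coupling induced by the map of the smaller. By Lemma 3(iii) and (12), its gap is at most $|\theta^p-j\eta|\le\eta+Z_1$. Hence
$$W_p^p\big((T_j)_\#\nu,\mu_\theta^*\big)\le C(\eta+Z_1)^{1/2}.$$

If $j=0$, the left sides of the last two displays are at most $\theta^p\le\eta+Z_1$, so both bounds still hold. By the triangle inequality we may take
$$\Delta_N=C\big[(\eta+Z_1)^{1/2}+Z_2+Z_3\big],$$
and Step 2 bounds its expectation.

(ii) It suffices to obtain the two terms separately.

For the first, take Example 2 with $\eta=N^{-1/2}/2$. The Kullback–Leibler divergence between the $N$-fold products of $\nu_1$ and $\nu_0$ is at most $N\eta^2/4=1/16$. By Pinsker's inequality their total variation distance is less than $1/2$. Under one of the two distributions, any estimator therefore has error at least $\frac12W_p(\mu_0^*,\mu_1^*)$ with probability at least $1/4$. By (10), its risk is at least $C^{-1}N^{-1/4}$.

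For the second, take $\Psi(\xi)=\xi_1$ and $\theta=N^{-2}$. For densities at least $1/2$, the number $\bar c=\mathbb E_\nu[(1-\zeta_1)^p]$ is bounded below, so $\theta$ is regular for large $N$. Since $W_p(\mu_\theta^*,\nu)=\theta$, it suffices to bound the error of estimating $\nu$. We use the standard hypercube construction.

Partition $\Xi$ into $J^n$ congruent cubes $Q$, where $J=\lceil(2N)^{1/n}\rceil$. Let $h_Q$ equal $1$ on one half of $Q$, $-1$ on the other half, and $0$ elsewhere. Give $\nu$ the density $1+\frac12\sum_Qs_Qh_Q$, with independent uniform signs $s_Q$.

Let $f_Q$ be $h_Q$ times the distance to the boundary of the half-cube containing the point. Every signed sum of the $f_Q$ is 1-Lipschitz, so
$$W_p(\tilde\mu,\nu)\ge\sum_Q\Big|\int f_Q\,d\tilde\mu-\int f_Q\,d\nu\Big|.$$
Here $\int f_Q\,d\nu=s_Q\,\beta'J^{-n-1}$ for a constant $\beta'>0$. At least half of the cubes contain no sample, and their signs remain uniform given the data. Hence $\mathbb EW_p(\tilde\mu,\nu)\ge\beta'/(2J)$. Subtracting $\theta$ and applying Jensen's inequality gives the term $N^{-p/n}$. $\square$

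## 5. Conclusions

For $p>1$, a bounded and decaying reference density makes the worst-case distribution unique and Hölder stable at every regular radius, however irregular the loss. The proof combines a margin that every upper semi-continuous loss satisfies with a comparison at the larger of two dual multipliers. For the $\ell_q$ norm with $q=2p$ we obtain every exponent below $1/(2p)$, and we have not decided whether the endpoint holds.

## Appendix A: Technical Lemmas and Proofs

*Proof of Lemma 1.* (a) The only $a$-point is $z=(1-a)x+ay$, so (A1) holds with equality.

Put $\bar q=\max(q,2)$. By the Clarkson and Hanner inequalities, unit vectors satisfy $1-\|\frac{u+w}2\|\ge b_1\|u-w\|^{\bar q}$ for some $b_1>0$. Define
$$J_a(u,v)=(1-a)\|u\|^p+a\|v\|^p-\|(1-a)u+av\|^p.$$

We first bound $J_{1/2}$ when $\|u\|=1\ge\|v\|=s$. Let $r=\|u-v\|\le2$. If $1-s\ge r/4$, then
$$J_{1/2}\ge\tfrac{1+s^p}2-\big(\tfrac{1+s}2\big)^p\ge b_2(1-s)^2\ge b_3r^{\bar q}.$$
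Otherwise $s\ge1/2$, and $w=v/s$ satisfies $\|u-w\|\ge3r/4$. Writing $u+v=(1-s)u+s(u+w)$ gives
$$\big\|\tfrac{u+v}2\big\|\le\tfrac{1+s}2-s\,b_1(3r/4)^{\bar q},$$
and again $J_{1/2}\ge b_3r^{\bar q}$ for a suitable $b_3>0$.

By homogeneity, $J_{1/2}\ge b_3\max(\|u\|,\|v\|)^{p-\bar q}\|u-v\|^{\bar q}$ for all $u\ne v$. If $\|u\|,\|v\|\le2R$, this is at least $b_4R^{p-m}\|u-v\|^m$. Since $J_a$ is concave in $a$ and $J_0=0$, we also have $J_a\ge2aJ_{1/2}$ for $a\le1/2$.

Now take $u=(\xi-z)/(1-a)$ and $v=y-x=(y-z)/(1-a)$. Both have norm at most $2R$. Moreover $(1-a)u+av=\xi-x$ and $\|u-v\|\ge\|\xi-y\|$. Multiplying the inequality $J_a\ge2ab_4R^{p-m}\|\xi-y\|^m$ by $(1-a)^{p-1}$ gives (A2).

(b) For nonnegative curvature, (A1) is Bishop's Jacobian comparison, with $n$ equal to the dimension. In the compact case, rescale so that the sectional curvature is at least $-1$, and let $D$ be the diameter. With $t=1-a$ and $r=d(x,y)$, the Jacobian of $x\mapsto z$ off the cut locus of $y$ is at least
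$$t\,\big(\sinh(tr)/\sinh r\big)^{\dim Y-1}.$$
Since $\sinh(tr)/\sinh r\ge t^{D\coth D}$, (A1) holds for some $n$.

For (A2), let $\bar x,\bar y,\bar\xi\in T_zY$ be the initial vectors of minimizing geodesics on $[0,1]$ from $z$ to $x,y,\xi$. Their mutual distances are at most $3R$, and $0$ is the $a$-point from $\bar x$ to $\bar y$. Put $s=\|\bar x\|$ and $s'=\|\bar\xi\|$. We claim that, for constants $C$ and $\alpha\in(0,1]$,
$$d(\xi,y)\le C\|\bar\xi-\bar y\|,\qquad d(\xi,x)\le(1-\alpha)(s+s')+\alpha\|\bar\xi-\bar x\|.\tag{13}$$

For nonnegative curvature this is Toponogov's hinge theorem, with $C=\alpha=1$. In the compact case, that theorem bounds both distances by their counterparts in the hyperbolic plane. The first inequality follows because the hyperbolic exponential map is Lipschitz on bounded sets.

For the second, let $h$ be the hyperbolic counterpart of $d(\xi,x)$, and let $\psi$ be the angle between $-\bar x$ and $\bar\xi$. The hyperbolic and Euclidean laws of cosines give
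$$\begin{aligned}C(s+s')(s+s'-h)&\ge\cosh(s+s')-\cosh h\ge ss'(1-\cos\psi)\\&\ge\tfrac12(s+s')\big(s+s'-\|\bar\xi-\bar x\|\big).\end{aligned}$$
This proves (13).

Apply the Euclidean case of (A2) twice in $T_zY$: once to $\bar\xi$, and once to the point of norm $s'$ on the ray through $\bar y$ (any ray if $\bar y=0$). The latter point is at distance $s+s'$ from $\bar x$; drop its nonnegative remainder term. Average the two inequalities with weights $\alpha$ and $1-\alpha$. Then (13) and convexity of $t\mapsto t^p$ give (A2). $\square$

*Proof of Lemma 2.* The set $E_a$ is closed because $F$ is compact and $f$ is upper semi-continuous.

First let $F$ be finite. For $y\in F$, let $V_y$ be the compact set of $x\in B_R$ at which $y$ minimizes $(1-a)^{p-1}d^p(\cdot,x)-f$ over $F$. These sets cover $B_R$.

By (A2), every $z\in(V_y)_{a,y}$ satisfies (2) with this $y$. In particular, $y$ is the unique minimizer of $d^p(\cdot,z)-f$. The sets $(V_y)_{a,y}$ are therefore pairwise disjoint subsets of $E_a\cap B_{(1+2a)R}$. By (A1) their total volume is at least $(1-a)^n\mathrm{vol}(B_R)$. Using (1),
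$$\mathrm{vol}(B_R\setminus E_a)\le\big[(1+2a)^n-(1-a)^n\big]\mathrm{vol}(B_R)\le C_n\,a\,\mathrm{vol}(B_R).$$

For general $F$, choose increasing finite sets $F_i\subset F$ such that $\{(\xi,f(\xi)):\xi\in\bigcup_iF_i\}$ is dense in the graph of $f$. Let $E_a^{(i)}$ be the set defined by $F_i$.

Suppose $z\in E_a^{(i)}$ for infinitely many $i$, with associated points $y_i$. Along a subsequence, $y_i\to y\in F$. Upper semi-continuity gives (2) for all $\xi\in\bigcup_iF_i$, and density in the graph extends it to $F$. So $z\in E_a$.

Thus every point outside $E_a$ lies outside $E_a^{(i)}$ for all large $i$. Fatou's lemma completes the proof. $\square$

*Proof of Lemma 3.* (i) Choose $\tilde\lambda\in(\kappa,\lambda_0)$ and $C_1\ge0$ with $\Psi(\xi)-\Psi(o)\le\tilde\lambda|\xi|^p+C_1$. Let $Q(\xi)=d^p(\xi,\zeta)-\Psi(\xi)/\lambda$. If $|\xi|>K\max(1,|\zeta|)$, then
$$Q(\xi)-Q(o)\ge|\xi|^p\Big[(1-K^{-1})^p-\frac{\tilde\lambda}{\lambda_0}-K^{-p}\Big(1+\frac{C_1}{\lambda_0}\Big)\Big].$$
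For large $K$ the bracket is a positive number $b_0$. So the lower semi-continuous function $Q$ attains its minimum in a compact ball. The bound follows from $G_\lambda(\xi,\zeta)\ge Q(\xi)-Q(o)$.

If $\Xi$ is bounded, it is compact, and with the stated $K$ no $\xi\in\Xi$ satisfies $|\xi|>K$.

(ii) By (i), the infimum can locally be restricted to a fixed bounded set of $\xi$. On that set the functions $(\lambda,\zeta)\mapsto\lambda d^p(\xi,\zeta)-\Psi(\xi)$ are locally Lipschitz with a common constant. Hence $\Phi$ is locally Lipschitz. The graph of $S$ is the set where the lower semi-continuous function $\lambda d^p-\Psi-\Phi$ is nonpositive, so it is closed.

(iii) Put $d_i=d^p(\xi_i,\zeta)$. Optimality of the two points gives
$$\lambda_2(d_2-d_1)\le\Psi(\xi_2)-\Psi(\xi_1)\le\lambda_1(d_2-d_1).$$
Hence $d_2\ge d_1$ and $\Psi(\xi_2)\ge\Psi(\xi_1)$. Therefore
$$G_{\lambda_1}(\xi_2,\zeta)=d_2-d_1-\frac{\Psi(\xi_2)-\Psi(\xi_1)}{\lambda_1}\le d_2-d_1.$$

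(iv) Apply Lemma 2 with $R=K2^j$, $F=\Xi\cap B_R$ and $f=\Psi/\lambda$. By (i), the minimizer is unique on $E_a\cap B_{2^j}$. Letting $a\downarrow0$ and $j\to\infty$ gives uniqueness almost everywhere.

By (ii), the set where uniqueness fails is $\sigma$-compact, and the minimizer is continuous on its complement. Define $T_\lambda$ to be the minimizer on that complement and $o$ elsewhere. $\square$
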